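# A Gain Matrix That Is Never Stored: Smooth Convex Minimization with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

A procedure for convex minimization is given whose $n\times n$ gain matrix is regenerated from a small set of stored vectors. Let $J$ be convex on the unit ball of $\mathbb R^n$, with value and gradient bounded by 1 and with an $L$-Lipschitz Hessian. Put $\ell=\lceil\log_2(n(2+L)/\varepsilon)\rceil$. If values of $J$ can be observed without noise to $O(\ell)$ digits, the procedure finds an $\varepsilon$-minimizer with probability at least 0.99, using $O(n^{5/3}\ell^2)$ bits of memory and $(n\ell)^{O(1)}$ observations. Thus, for $L$ and $1/\varepsilon$ up to $2^{n^{o(1)}}$, a polynomial number of observations does not require quadratic memory. The degree of the polynomial is large, and nonsmooth functions are not covered.

## 1. Introduction

This paper concerns the memory needed for the gain matrix of an adaptive optimization procedure. Venter$^{2)}$ supplied the Robbins-Monro procedure$^{1)}$ with a gain estimated by finite differences, and Nevel'son and Khas'minskii$^{3)}$ treated several dimensions. Maeda and Kawamura$^{4)}$ stressed that the Hessian changes with the operating point, and allowed general weights in its estimate in order to improve the transient behavior.

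These procedures keep about $n^2$ numbers. If the Hessian were constant and the observations accurate, any entry could instead be measured again when needed. When the Hessian varies, a useful gain combines curvature from many operating points, and remembering $n$ such points costs as much as the matrix. We ask whether far fewer points suffice.

This is a form of the problem of Woodworth and Srebro$^{5)}$ on memory and observations in convex optimization. Gradient methods keep a few vectors, but their number of observations is a power of $1/\varepsilon$ or of the condition number. Cutting-plane methods need a number polynomial in $n$ and $\log(1/\varepsilon)$, but use quadratic memory. The recursive method of Blanchard, Zhang and Jaillet$^{6)}$ divides this memory by $p$ and uses $(O((n/p)\log(1/\varepsilon)))^p$ observations. Within a polynomial budget, it saves only a constant factor.

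Lower bounds for convex minimization were obtained by Marsden et al.$^{7)}$ and strengthened in Reference 8). They show that limited memory costs a polynomial factor. For feasibility problems with an adversarial separation oracle, Blanchard$^{9)}$ proved that deterministic procedures with $n^{2-\delta}$ bits need a power of $1/\varepsilon$; see also Yu and Blanchard$^{10)}$.

We show that minimization with a Lipschitz Hessian has no such barrier, provided that function values are observed without noise. Memory $O(n^{5/3}\ell^2)$ and $(n\ell)^{O(1)}$ observations suffice. Since $L$ enters only through its logarithm, the class contains very close approximations of nonsmooth functions. To our knowledge, no earlier procedure for this class has memory $n^{2-\delta}\ell^{O(1)}$ together with $(n\ell)^{O(1)}$ observations.

The reason for the saving is that $m$ stored random vectors reveal curvature in about $m^2$ directions, unless they already reveal half of the trace of the mean Hessian (Lemma 5). Blanchard$^{9)}$ noted, as an obstacle to lower bounds, that a small random subspace can reveal all the rows of $A$ in $\|Ax\|_\infty$. Lemma 5 is a statement of this kind for every smooth norm.

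Several ingredients are known. Centering by random walks comes from Bertsimas and Vempala$^{11)}$, and the determinant potential from the ellipsoid method. Lemma 4 adapts the leave-one-out use of leverage scores$^{12)}$. For linear algebra in small space, see Reference 13). The balance between two kinds of progress in Lemma 2 resembles that of Karp, Upfal and Wigderson$^{14)}$.

## 2. Procedure with a Regenerated Gain Matrix

Let $\mathcal B$ be the closed unit ball, $J_{\min}$ the minimum of $J$ on $\mathcal B$, and $0<\varepsilon\le1/2$. The norm $\|\cdot\|$ of a vector, matrix or tensor is Euclidean, and $\|y\|_K^2=y^TKy$. Inequalities between matrices refer to quadratic forms. $P_Z$ is the orthogonal projection onto $Z$. "Polynomial" means $(n\ell)^{O(1)}$. The coefficients used below are specified in Section 3.

Define

$$F(x)=J(x)+\frac{\varepsilon^2}{16(1-\|x\|^2)}\quad(\|x\|<1),\qquad F(x)=\infty\quad(\|x\|\ge1).$$

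The procedure consists of two algorithms.

**The first algorithm** revises an operating point $c$ and a level $\lambda$. Initially $c=0$ and $\lambda=2$. One stage is as follows.

1. Estimate $d=\lambda-F(c)$ within $\gamma\varepsilon/16$. If the estimate is at most $\gamma\varepsilon/8$, output $c$.
2. Run the second algorithm for the norm $N$ whose unit ball is
$$S=\{y: F(c+y)+F(c-y)\le2\lambda\}.\tag{1}$$
3. Choose $\lambda'$ in the middle third of $[F(c),\lambda]$. Draw $10\ell$ nearly uniform points of $\{F\le\lambda'\}$ by a random walk in the metric of the gain matrix. Replace $c$ by their average and $\lambda$ by $\lambda'$, and erase the records of this stage.

**The second algorithm** gives the gain matrix. It starts from $K_0=I$ and makes $\tau$ steps. At step $t$ it draws $5m+1$ independent centered normal vectors with covariance $K_t^{-1}$. These are the columns of an $n\times m$ matrix $U$, the vectors $v_1,\dots,v_{2m}$ and $w_1,\dots,w_{2m}$, and a vector $u$.

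Put $v_0=w_0=0$ and $x_{ij}=s(v_i+w_j)$ for $0\le i,j\le2m$. For a unit vector $\alpha\in\mathbb R^m$ and $0\le r\le1$, let

$$y(r)=x_{ij}+U\alpha+r\sigma u,\qquad \rho(r)=1+u^T\nabla^2N(y(r))u,$$

$$p(r)=\int_0^r\rho=r+\sigma^{-1}u^T\{\nabla N(y(r))-\nabla N(y(0))\}.\tag{2}$$

For $\theta\in[0,1]$, let $r_*$ solve $p(r_*)=\theta p(1)$. Define

$$X_{ij}(\alpha,\theta)=\frac{p(1)}{\rho(r_*)}\nabla^2N(y(r_*)),\qquad
Q_t=\frac1M\sum_{l=1}^M\sum_{i,j}X_{ij}(\alpha_l,\theta_l).\tag{3}$$

The pairs $(\alpha_l,\theta_l)$ are uniformly distributed, pairwise independent, and independent of the normal vectors. The revision is

$$K_{t+1}=K_t+\tilde Q_t,\tag{4}$$

where $\tilde Q_t$ is the finite-precision version of $Q_t$ described in Lemma 1.

Neither $K_t$ nor $\tilde Q_t$ is stored. We keep only the *record* of each step, which consists of its rounded vectors and a short seed for the pairs. Eq. (3) involves $K_t$ only through these vectors. Therefore, recomputing one term of Eq. (4) never requires another term.

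## 3. The Convergence Theorem

The conditions (A1) and (A2) concern the function, (B1) the observations, and (C1) the coefficients.

**Condition**

(A1) $J$ is convex and twice continuously differentiable on $\mathcal B$, with $|J|\le1$ and $\|\nabla J\|\le1$.

(A2) $\nabla^2J$ is Lipschitz on $\mathcal B$ with a known constant $L$.

(B1) An observation at $x\in\mathcal B$ returns $J(x)$ rounded to $C_0\ell$ binary places. Fresh random bits are available. Any bits that are reused must be kept in memory.

(C1) The coefficients are
$$R=\lceil n^{2/3}/\log n\rceil,\quad m=\lceil C_1\sqrt R\rceil,\quad \tau=\lceil C_2n^{1/3}\ell\rceil,$$
$$s=n^{-11},\quad \sigma=n^{-64},\quad M=n^{520},\quad \gamma=\frac1{40\ell n(n+1)}.$$

Here $C_0,C_1,C_2$ are sufficiently large absolute constants. By adding variables on which $J$ does not depend, we assume that $n$ exceeds a large absolute constant. In particular, $m\ge81$, $(2m+1)^2\le n$ and $\tau\le n\ell$. Every polynomial quantity is $2^{O(\ell)}$.

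The main task is to prove the following assertion for the second algorithm.

$$(*)\qquad (n\ell)^{-12}\|y\|_{K_\tau}\le N(y)\le2n^{65}\|y\|_{K_\tau}\quad\text{for all }y.$$

In Lemmas 1–3 we fix a stage which does not stop. Thus $\lambda\le2$ and $d\ge\gamma\varepsilon/16$.

**Lemma 1**

(i) We have $\|y\|\le N(y)\le2^{O(\ell)}\|y\|$. The norm $N$ is $C^2$ away from 0. For $1/2\le\|y\|\le2$, its Hessian and the Lipschitz constant of its Hessian are bounded by $2^{O(\ell)}$.

(ii) Suppose that $I\le K_t\le2^{O(\ell)}I$. The record of step $t$ can be stored in $O(mn\ell)$ bits so that, with conditional probability at least $1-(n\ell)^{-8}$,
$$Q_t\le\tilde Q_t\le Q_t+I.\tag{5}$$

(iii) Under the same bound on $K_t$, there is a matrix $B_t$ with $B_t^TK_tB_t=I$ whose entries can be computed from the records to any prescribed $O(\ell)$ places. This takes $O(n\ell)$ additional bits and polynomially many observations.

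**Proof**

(i) Put $\Psi(y)=F(c+y)+F(c-y)$. If $y\in S$, then $c\pm y\in\mathcal B$, so $\|y\|\le1$. Moreover $F(c\pm y)\le5$, so $1-\|c\pm y\|^2\ge\varepsilon^2/96$. The conditions (A1) and (A2) imply $\nabla^2J\le(2+2L)I$. Hence $\nabla\Psi$, $\nabla^2\Psi$ and the Lipschitz constant of $\nabla^2\Psi$ are bounded by $2^{O(\ell)}$ on $S$.

From 0 to the boundary of $S$, the function $\Psi$ increases by $2d\ge2^{-O(\ell)}$. Thus $S$ contains a ball of radius $2^{-O(\ell)}$ about 0. At $z=y/N(y)$, convexity gives $z^T\nabla\Psi(z)\ge2d$, and the implicit function theorem gives
$$\nabla N(y)=\frac{\nabla\Psi(z)}{z^T\nabla\Psi(z)}.$$
Differentiating once more proves (i).

The lower bound on the radial derivative also shows that bisection computes $N(y)$ to any prescribed $O(\ell)$ places. Finite differences then compute its first and second derivatives to such accuracy, whenever $2^{-O(\ell)}\le\|y\|\le2^{O(\ell)}$.

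(ii) Generate each pair $(\alpha_l,\theta_l)$ from $m+1$ uniform variables, obtaining $\alpha_l$ by normalizing a normal vector. Regard their leading $O(\ell)$ digits together as one element of a field of size $2^{O(m\ell)}$. Take this element to be $a+e_lb$, where the $e_l$ are distinct and $a,b$ are stored independent uniform elements. The remaining digits are independent and serve only in the analysis. This gives pairwise independence with a seed of $O(m\ell)$ bits.

Outside an event of probability $(n\ell)^{-8}$, two properties hold:

- The stored digits determine the vectors and all pairs to the required $O(\ell)$ places.
- The matrix formed by the $5m+1$ vectors has singular values between $2^{-O(\ell)}$ and $2^{O(\ell)}$.

All the points $y(r)$ then have lengths in such a range. Since $p'=\rho\ge1$, part (i) shows that errors in the data are magnified in $r_*$ and $X_{ij}$ by at most $2^{O(\ell)}$.

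We find $r_*$ by bisection in Eq. (2). In this way, a deterministic routine computes each entry of $Q_t$ on or above the diagonal within $1/(2n)$. We reflect these entries and add $I/2$ to define $\tilde Q_t$. This proves Eq. (5). The routine uses $O(n\ell)$ bits and polynomially many observations. By (B1), it returns the same dyadic number each time.

(iii) Each entry of $K_t$ is obtained by summing these routines over the records. After scaling, the entries are integers of $O(\ell)$ bits, so each minor has $O(n\ell)$ bits.

Modulo a prime larger than $n$, a determinant is given by the traces of powers of the matrix and Newton's identities. The traces are found by repeatedly multiplying each coordinate vector by the matrix. This stores $O(n)$ residues. Polynomially many primes of polynomial size, combined successively by the Chinese remainder theorem, give the exact minor in $O(n\ell)$ bits.

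Let $A_j$ be the leading $j\times j$ block of $K_t$, with $\det A_0=1$. Take the $j$-th column of $B_t$ to be the last column of $A_j^{-1}$, multiplied by $(\det A_j/\det A_{j-1})^{1/2}$ and completed by zeros. Then $B_t^TK_tB_t=I$, and Cramer's rule expresses its entries through minors. The normal vectors of step $t$ are generated by applying $B_t$ to standard normal vectors.

(Q.E.D)

We next examine one step. Change coordinates by $B_t$. Eqs. (2) and (3) keep their form, the gain matrix becomes $I$, and the vectors of the record become standard normal. In these coordinates we again write $N$ for the norm, and we write $Q$ for $Q_t$.

For a standard normal vector $\xi$, put $\mu=\mathrm EN(\xi)$ and $\bar H=\mathrm E\nabla^2N(\xi)$. Then

$$\|\nabla N\|\le2\mu,\qquad \mathrm EN(\xi)^2\le5\mu^2,\qquad \operatorname{tr}\bar H=\mu,\qquad y^T\bar Hy\le N(y)\|y\|.\tag{6}$$

Indeed, every gradient $g$ of $N$ satisfies $|g^Ty|\le N(y)$ for all $y$. Hence $\mu\ge\sqrt{2/\pi}\,\|g\|$. The second bound follows from the Gaussian Poincaré inequality. The last two follow from $\bar H=\mathrm E[\nabla N(\xi)\xi^T]$ and $y^T\nabla N(y)=N(y)$.

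We also use that the mean norm of a centered normal vector is monotone in its covariance, by Jensen's inequality.

The variable $r_*$ has density $\rho/p(1)$. Therefore, the mean of $Q$ given the normal vectors is

$$\hat H=\sum_{i,j}\int_0^1\nabla^2G(x_{ij}+r\sigma u)\,dr,\qquad G(x)=\mathrm E_\alpha N(x+U\alpha).\tag{7}$$

**Lemma 2**

(i) With probability at least $1-(n\ell)^{-8}$, we have $y^TQy\le(n\ell)^{10}N(y)\|y\|$ for all $y$.

(ii) If $\mu\ge n^{65}$, then with probability at least $1/2$,
$$\log\det(I+Q)\ge n^{2/3}\quad\text{or}\quad \mathrm E_\xi N\big((I+Q)^{-1/2}\xi\big)\le\Big(1-\frac1{50n^{1/3}}\Big)\mu.\tag{8}$$

**Proof**

(i) For fixed $i,j,\alpha,r$, the vector $y(r)$ is centered normal with covariance $a^2I$, where $a\ge1$. Since $\nabla^2N$ is homogeneous of degree $-1$, its mean at $y(r)$ is $\bar H/a$. Thus $\mathrm EQ\le n\bar H$.

The matrix $\bar H$ is positive definite, because a norm is not affine on any whole line. We have $Q\le\operatorname{tr}(\bar H^{-1}Q)\bar H$, and this trace has mean at most $n^2$. Markov's inequality and Eq. (6) prove (i).

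(ii) We first compare $Q$ with $\hat H$. Put $\zeta=n^{-130}$, and call a point $y$ *bad* if
$$u^T\nabla^2N(y)u<\zeta\operatorname{tr}\nabla^2N(y).$$
This implies $(u^Te)^2<n\zeta$ for a leading unit eigenvector $e$ of $\nabla^2N(y)$.

For fixed $i,j,\alpha,r$, the law of $u$ given $y(r)$ is normal with covariance at least $I/2$. So the conditional probability that $y(r)$ is bad is $O(\sqrt{n\zeta})$. The contribution of bad points to $\operatorname{tr}\hat H$ therefore has mean $O(n\sqrt{n\zeta}\,\mu)$. It is at most $n^{-63}\mu$ with probability $1-o(1)$.

Suppose that $\|u\|\le2\sqrt n$, which also has probability $1-o(1)$. Eqs. (2) and (6) give $p(1)\le n\mu/\sigma$. If $y(r_*)$ is not bad, then $\operatorname{tr}X_{ij}\le p(1)/\zeta\le n^{195}\mu$. By pairwise independence, the part of $Q$ coming from such points differs from its conditional mean by at most $n^{196}\mu/\sqrt M=n^{-64}\mu$ in root mean square. The other part of $Q$ is positive semi-definite. Hence, with probability $1-o(1)$,

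$$\hat H\le Q+2n^{-63}\mu I.\tag{9}$$

Let $W$ be spanned by the eigenvectors of $Q$ with eigenvalues above $n^2$. Put $q=\dim W$ and $Z=W^\perp$. If $q>R$, the first alternative of Eq. (8) holds.

Suppose that $q\le R$. Since $n^2\le n^{-63}\mu$, Eq. (9) gives $\hat H<n^{-62}\mu I$ on $Z$. We now use Lemma 5 (see APPENDIX). Outside an event of probability $1/4$, it yields
$$\operatorname{tr}(P_W\bar H)\ge\mu/2.$$

For $w\in W$, define $\psi(w)=\mathrm EN(w+P_Z\xi)$. This function is even and convex, so $\psi\ge\psi(0)$. For a standard normal $w\in W$, integration by parts gives
$$\operatorname{tr}(P_W\bar H)=\mathrm E\big[(\psi(w)-\psi(0))(\|w\|^2-q)\big].$$

The chi-square bound $\mathrm P(\|w\|^2-q\ge2\sqrt{qx}+2x)\le e^{-x}$ shows that $\|w\|^2-q>10n^{1/3}$ has probability at most $n^{-4}$. By Eq. (6) and Hölder's inequality, this event contributes $O(\mu\sqrt R/n)\le\mu/4$. Since $\mathrm E\psi(w)=\mu$, we obtain
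$$\mu/2\le10n^{1/3}(\mu-\psi(0))+\mu/4.$$

Finally, $(I+Q)^{-1}\le P_Z+n^{-2}P_W$. The mean in Eq. (8) is therefore at most
$$\psi(0)+\frac\mu n\le\Big(1-\frac1{40n^{1/3}}+\frac1n\Big)\mu.$$
This proves the second alternative.

(Q.E.D)

**Lemma 3**

The assertion $(*)$ holds with probability at least $1-(n\ell)^{-5}$. The records occupy $O(n^{5/3}\ell^2)$ bits.

**Proof**

We return to the original coordinates. Put
$$D_t=\max_{N(y)\le1}\|y\|_{K_t},\qquad \mu_t=\mathrm E_\xi N(B_t\xi).$$
Call a step *valid* if Eq. (5) and the conclusion of Lemma 2(i) hold. We have $D_0\le1$, and a valid step gives
$$D_{t+1}^2\le D_t^2+(n\ell)^{10}D_t+1.$$

As long as all steps are valid, it follows that $D_t\le1+t(n\ell)^{10}\le(n\ell)^{12}$. By Lemma 1(i), we then have $I\le K_t\le2^{O(\ell)}I$, so Lemma 1(ii) applies to the next step. Thus all steps are valid with probability at least $1-2\tau(n\ell)^{-8}$. This gives the left inequality of $(*)$.

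Now consider
$$\Pi_t=n^{-2/3}\log\det K_t-n^{1/3}\log\mu_t.$$
Both terms are nondecreasing along valid steps. A valid step which satisfies Eq. (8) increases $\Pi_t$ by at least $1/50$. On the other hand, $\log\det K_t=O(n\ell)$ and $\log\mu_0=O(\ell)$. Hence $\Pi_t-\Pi_0=O(n^{1/3}\ell)$ while $\mu_t\ge1$, with a constant independent of $C_2$.

Count a step as a success if Eq. (8) holds, if $\mu_t<n^{65}$, or if an earlier step was invalid. Each step has conditional probability at least $1/2$ of success. By Azuma's inequality, there are at least $\tau/4$ successes except with probability $e^{-\tau/32}$.

For large $C_2$, so many successes are incompatible with all steps being valid and $\mu_\tau\ge n^{65}$. Thus $\mu_\tau<n^{65}$, and Eq. (6) gives the right inequality of $(*)$. The records occupy $O(\tau mn\ell)=O(n^{5/3}\ell^2)$ bits.

(Q.E.D)

**Main theorem**

Assume the conditions (A1), (A2), (B1) and (C1). The procedure of Section 2 uses $O(n^{5/3}\ell^2)$ bits, including all working storage, and makes $(n\ell)^{O(1)}$ observations. With probability at least 0.99, it outputs a point $c\in\mathcal B$ such that
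$$J(c)\le J_{\min}+\varepsilon.$$

**Proof**

Let $x_F$ minimize $F$, and put $\Omega=\{F\le\lambda\}$. Call $c$ *$a$-central* in $\Omega$ if $c+a(\Omega-\Omega)\subset\Omega$. We show that the operating point remains $\gamma$-central. This holds initially, since $\frac12\mathcal B\subset\Omega\subset\mathcal B$.

*Decrease of the level.* If $c$ is $\gamma$-central, then $c+\gamma(c-x_F)\in\Omega$. Convexity gives
$$d\ge\frac\gamma2(\lambda-F(x_F)).\tag{10}$$
Multiplying a minimizer of $J$ by $1-\varepsilon/4$ shows that $F(x_F)\le J_{\min}+\varepsilon/2$. If the procedure stops, then $d\le\gamma\varepsilon/4$, and Eq. (10) yields $J(c)\le\lambda\le J_{\min}+\varepsilon$.

Otherwise, the stage multiplies $\lambda-F(x_F)$ by at most $1-\gamma/6$. This quantity starts below 3 and is at least $\gamma\varepsilon/16$ in each stage which does not stop. Hence there are $O(n^2\ell^2)$ stages while centrality is maintained.

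*Shape of the next set.* We have
$$\gamma(\Omega-\Omega)\subset S\subset\Omega-\Omega.$$
The first inclusion follows from centrality. For the second, $y\in S$ implies $F(c\pm y)\le2\lambda-F(x_F)$. So the two points $(c\pm y+x_F)/2$ lie in $\Omega$, and their difference is $y$.

The set $\Omega'=\{F\le\lambda'\}$ contains $c+\frac13(\Omega-c)$. Therefore
$$c+\tfrac\gamma3S\subset\Omega'\subset c+\gamma^{-1}S.$$
By $(*)$, a known multiple of $B_\tau$ gives coordinates, centered at $c$, in which $\Omega'$ becomes a body $\Gamma$ with $\mathcal B\subset\Gamma\subset D\mathcal B$ and $D$ polynomial.

*Sampling.* The lazy ball walk stays in place with probability $1/2$. Otherwise it proposes a uniform point of a ball about its current position, and moves if that point lies in the body. We use the following known result$^{15)}$.

> Let a convex body lie between $\mathcal B$ and $D\mathcal B$, and let the initial density be at most twice the uniform density. For a suitable radius, inverse polynomial in $n$ and $1/\eta$, the walk is within total variation $\eta$ of uniform after a number of steps polynomial in $n$, $D$ and $1/\eta$.

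Start from a uniform point of $\mathcal B$, and apply this result successively to $\Gamma_j=\Gamma\cap2^{j/n}\mathcal B$ for $1\le j\le\lceil n\log_2D\rceil$. Consecutive volumes have ratio at most 2, and the errors add. Thus polynomially many steps give any prescribed inverse polynomial error.

The walk stores $O(1)$ vectors, and finite precision is sufficient. While the computed and ideal walks make the same decisions, their rounding errors only add. Since $\lambda'-F(c)\ge2^{-O(\ell)}$, convexity and Lemma 1(iii) let us decide membership correctly outside the shell
$$(1+\eta')\Gamma_j\setminus(1-\eta')\Gamma_j,$$
for any prescribed $\eta'=2^{-O(\ell)}$. From an initial density at most $2/\operatorname{vol}\Gamma_j$, every proposal has density at most $2/\operatorname{vol}\Gamma_j$. It falls in the shell with probability $O(n\eta')$.

Consequently, except with probability $(n\ell)^{-5}$, the $10\ell$ computed points agree with independent uniform points of $\Omega'$ to any prescribed $O(\ell)$ places.

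*Centrality.* The centroid $g$ of $\Omega'$ satisfies the classical inclusion $g-\Omega'\subset n(\Omega'-g)$. So it is $1/(n+1)$-central. Moreover, a convex combination of points of $\Omega'$ which gives weight $b$ to an $a$-central point is $ab$-central.

A uniform point lies in $g+(1-\frac1{2n})(\Omega'-g)$ with probability at least $1/2$, and is then $1/(2n(n+1))$-central. This happens for at least one of the $10\ell$ points, except with probability $2^{-10\ell}\le(n\ell)^{-5}$. Their average is then $2\gamma$-central. Since $\Omega'$ contains a ball of radius $2^{-O(\ell)}$, the computed average is $\gamma$-central.

Each stage thus fails with probability $O((n\ell)^{-5})$, and the total failure probability is below 0.01. Lemmas 1 and 3 give the bounds on memory and observations. We abort any run which exceeds these bounds, so they also hold on the exceptional events.

(Q.E.D)

The theorem applies to the functions of Reference 4) when their values are observed without noise. Suppose that $h_{\min}I\le\nabla^2J\le h_{\max}I$, that the Hessian is Lipschitz, and that the minimizer has length at most $a$, with known constants. Then $(J(ax)-J(0))/(2h_{\max}a^2)$ satisfies (A1) and (A2). The ratio $h_{\max}/h_{\min}$ affects the cost of locating the minimizer only through its logarithm.

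## 4. Conclusion

For convex functions with a Lipschitz Hessian and noise-free values, $O(n^{2/3}\ell)$ stored vectors can replace the gain matrix. The number of observations remains polynomial in $n$, $\log(2+L)$ and $\log(1/\varepsilon)$. We have not tried to reduce the degree of this polynomial, and we do not claim that the exponent $5/3$ is optimal.

The problem of Reference 5) for arbitrary Lipschitz convex functions is not settled here. Smoothing by convolution supplies (A2), but Monte Carlo evaluation of the smoothed function does not supply the accuracy required in (B1) at polynomial cost.

## Appendix

We prove the result used in Lemma 2. The coefficients are those of (C1). Square brackets denote contraction of a tensor with vectors. The first lemma is the source of the gain from $m$ to $m^2$.

**Lemma 4**

Let $z\mapsto T_z$ be a linear map from $\mathbb R^n$ to the symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^p$, where $p\le n$. Fix $\delta>0$, and let $v_1,\dots,v_{2m}$ be independent standard normal vectors. With probability $1-O(R/m^2)$, every subspace $Z$ of codimension at most $R$ has the following property:

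if $\|T_z[v_i]\|\le\delta\|z\|$ for all $z\in Z$ and all $i$, then $\|T_z\|\le n^2\delta\|z\|$ for all $z\in Z$.

**Proof**

Rename the vectors $a_1,\dots,a_m,b_1,\dots,b_m$. Add independent standard normal vectors $a_0,b_0\in\mathbb R^n$ and $g\in\mathbb R^p$. For $0\le i,j\le m$, define $h_{ij}\in\mathbb R^n$ by
$$h_{ij}^Tz=g^TT_z[a_i,b_j].$$
Put $\kappa=16n^2(m+1)^2\delta^2$. Call a pair $(i,j)$ *exceptional* if some subspace $Z$ of codimension at most $R$ satisfies
$$\|P_Zh_{ij}\|^2\ge2\kappa,\qquad\sum_{(k,l)\ne(i,j)}\|P_Zh_{kl}\|^2\le\kappa.\tag{A.1}$$

We first show that at most $2(R+2)$ pairs are exceptional. Let $A=\sum h_{kl}h_{kl}^T$. If $(i,j)$ is exceptional, the restriction of $A$ to $Z\cap h_{ij}^\perp$ has trace at most $\kappa$. So the eigenvalues of $A$ after the largest $R+1$ have sum at most $\kappa$. Hence
$$\sum_{k,l}h_{kl}^T(A+\kappa I)^{-1}h_{kl}=\operatorname{tr}\{A(A+\kappa I)^{-1}\}\le R+2.$$
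For each exceptional pair, let $z$ be the unit vector along its $P_Zh_{ij}$. The Cauchy-Schwarz inequality and Eq. (A.1) give
$$h_{ij}^T(A+\kappa I)^{-1}h_{ij}\ge\frac{(h_{ij}^Tz)^2}{z^T(A+\kappa I)z}\ge\frac12.$$
This proves the count.

The law of the array $(h_{ij})$ is invariant under permutations of rows and of columns. Therefore
$$\mathrm P\{(0,0)\text{ is exceptional}\}\le\frac{2(R+2)}{(m+1)^2}.\tag{A.2}$$

Now fix values of $v_1,\dots,v_{2m}$ for which the conclusion fails. Let $Z$ and a unit vector $z\in Z$ witness the failure. The number $h_{00}^Tz$ is a Gaussian trilinear form with variance $\|T_z\|^2>n^4\delta^2$. By hypercontractivity$^{16)}$ and the Paley-Zygmund inequality, $|h_{00}^Tz|\ge n^2\delta/2\ge\sqrt{2\kappa}$ with probability at least an absolute constant $c_0>0$.

Except with unconditional probability $O(me^{-n/2})$, all the normal vectors have length at most $2\sqrt n$. Every pair other than $(0,0)$ contains one of the original vectors. By the hypothesis on $Z$ and the symmetry of $T_z$, each such pair then satisfies $\|P_Zh_{kl}\|\le4n\delta$. Together with the lower bound on $|h_{00}^Tz|$, this makes $(0,0)$ exceptional.

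Thus $c_0$ times the failure probability is at most the right side of Eq. (A.2) plus $O(me^{-n/2})$.

(Q.E.D)

**Lemma 5**

Let $N$ be any norm which is $C^2$ away from 0. Define $\mu$ and $\bar H$ as before, and define $\hat H$ by Eq. (7) from independent standard normal vectors. With probability at least $3/4$, every subspace $Z$ of codimension at most $R$ satisfies
$$\hat H<n^{-62}\mu I\ \text{ on }Z\quad\Longrightarrow\quad\operatorname{tr}(P_Z\bar H)\le\mu/2.$$
The subspace may depend on the random vectors.

**Proof**

We may assume that $N$ is $C^\infty$ away from 0. Indeed, averaging over rotations with a smooth approximate identity gives such norms, converging to $N$ in $C^2$ on compact sets not containing 0. A violation of the conclusion consists of two strict inequalities, so it persists for all sufficiently close approximants. Fatou's lemma transfers the probability bound to $N$.

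We normalize $\mu=1$. The proof first expresses $\bar H$ through derivatives of $G$ at 0, and then bounds these derivatives on $Z$.

*Moment bounds.* For a tensor-valued function $\phi$, let $\phi_k$ be its Hermite component of degree $k$, and let $\|\phi\|_2^2=\mathrm E\|\phi(\xi)\|^2$. We use three standard facts$^{16)}$:

- The operator $\mathcal L=\Delta-x^T\nabla$ multiplies $\phi_k$ by $-k$.
- $\|(\nabla^j\phi)_k\|_2^2=\frac{(k+j)!}{k!}\|\phi_{k+j}\|_2^2$.
- Jointly normal standard vectors with cross-covariance $\varrho I$ satisfy $\mathrm E\langle\phi(\xi),\phi(\xi')\rangle=\sum_k\varrho^k\|\phi_k\|_2^2$.

They apply to the derivatives of $N$ up to order five and to their translates. Their singularities are $O(\|x\|^{-4})$, and $n$ is large.

For unit vectors $\alpha,\alpha'$, the vectors $U\alpha$ and $U\alpha'$ are standard normal with cross-covariance $(\alpha^T\alpha')I$. Hence
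$$\mathrm E_U\|\mathrm E_\alpha\phi(U\alpha)\|^2=\sum_k\beta_k\|\phi_k\|_2^2,\qquad\beta_k=\mathrm E(\alpha^T\alpha')^k,\tag{A.3}$$
where $\alpha,\alpha'$ are independent and uniform.

We have $\beta_k=0$ for odd $k$, and $\beta_{k+2}/\beta_k=(k+1)/(k+m)$ for even $k$. Since $m\ge81$ and $(1+2x)^4\le1+80x$ on $[0,1]$, the sequence $(k+1)^4\beta_k$ is nonincreasing over even $k$. Thus
$$(k+1)^4\beta_k\le1\quad(k\ge0),\qquad (k+1)^4\beta_k=O(m^{-2})\quad(k\ge4).\tag{A.4}$$

Apply Eqs. (A.3) and (A.4) to derivatives of $\nabla N(x+\cdot)$, a function bounded by 2 in view of Eq. (6). For every fixed $x$, we obtain
$$\mathrm E_U\|\nabla^jG(x)\|^2\le96\qquad(1\le j\le5).\tag{A.5}$$
Almost surely, $x+U\alpha\ne0$ for all unit $\alpha$ and all $x$ in the span of $u$, the $v_i$ and the $w_j$. So $G$ is smooth near every point used below.

*Recovery of the mean Hessian.* Homogeneity gives
$$\Delta N=(1+\mathcal L)N,\qquad \mathcal L\nabla^2N=\Delta\nabla^2N+\nabla^2N.$$
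Define
$$\Phi=(1+\tfrac12\mathcal L)\nabla^2N,\qquad Y=\mathrm E_\alpha\Phi(U\alpha)=\tfrac32\nabla^2G(0)+\tfrac12\Delta\nabla^2G(0).$$
The function $\Phi$ has mean $\bar H$ and no component of degree 2. By Eqs. (A.3), (A.4) and (6),

$$\mathrm E\|Y-\bar H\|^2=\sum_{k\ge4}\beta_k(1-\tfrac k2)^2(k+1)(k+2)\|N_{k+2}\|_2^2=O(m^{-2}),$$

$$\mathrm E\{\operatorname{tr}(Y-\bar H)\}^2=\sum_{k\ge4}\beta_k(1-\tfrac k2)^2(1-k)^2\|N_k\|_2^2=O(m^{-2}).$$

Therefore, with probability $1-O(R/m^2)$, every $Z$ of codimension at most $R$ satisfies
$$|\operatorname{tr}P_Z(Y-\bar H)|\le|\operatorname{tr}(Y-\bar H)|+\sqrt R\,\|Y-\bar H\|\le\tfrac14.\tag{A.6}$$

*The fourth derivative on $Z$.* Put $T=\nabla^4G(0)$ and $H_{ij}=\nabla^2G(x_{ij})$. With probability $1-o(1)$, the following bounds hold for all indices:

$$\|H_{ij}\|\le n,\qquad\Big\|H_{ij}-\int_0^1\nabla^2G(x_{ij}+r\sigma u)\,dr\Big\|\le n^{-62},\tag{A.7}$$

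$$\|H_{ij}-H_{i0}-H_{0j}+H_{00}-s^2T[v_i,w_j]\|\le n^3s^3.\tag{A.8}$$

To see this, use Eq. (A.5), Taylor's formula with integral remainder, and the independence of $U$ from the other vectors. We obtain $\mathrm E\|H_{ij}\|^2=O(1)$. The other two left sides have means $O(\sigma n^{1/2})$ and $O(s^3n^{3/2})$. There are at most $n$ pairs of indices, so Markov's inequality suffices.

We apply Lemma 4 twice:

- Given $U$ and the $v_i$, apply it to $z\mapsto(T[z,v_i,\cdot,\cdot])_{1\le i\le2m}$, with the vectors $w_j$ and $\delta=n^{-6}$.
- Given $U$, apply it to $z\mapsto T[z,\cdot,\cdot,\cdot]$, regarded as having values in $\mathbb R^n$, with the vectors $v_i$ and $\delta=n^{-4}$.

Both conclusions and Eqs. (A.6)–(A.8) hold with probability $1-O(R/m^2)-o(1)$. This is at least $3/4$ for large $C_1$. We work on this event.

Let $Z$ have codimension at most $R$, with $\hat H<n^{-62}I$ on $Z$. Let $z\in Z$ be any unit vector. Every term of Eq. (7) is positive semi-definite, so Eq. (A.7) gives $z^TH_{ij}z\le n^{-61}$. Since $0\le H_{ij}\le nI$, it follows that $\|H_{ij}z\|\le n^{-30}$. Eq. (A.8) now yields
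$$\|T[z,v_i,w_j]\|\le4n^{-30}s^{-2}+n^3s=5n^{-8}.$$

Since $5\sqrt{2m}\,n^{-8}\le n^{-6}$, the first application of Lemma 4 gives $\|T[z,v_i]\|\le n^{-4}$. The second then gives $\|T[z]\|\le n^{-2}$. Consequently
$$|z^T\Delta\nabla^2G(0)z|\le\sqrt n\,\|T[z]\|\le n^{-3/2}.$$
Summing over an orthonormal basis of $Z$, we obtain
$$\operatorname{tr}(P_ZY)\le\tfrac32n^{-60}+\tfrac12n^{-1/2}\le\tfrac14.$$
Together with Eq. (A.6), this gives $\operatorname{tr}(P_Z\bar H)\le1/2$.

(Q.E.D)
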